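\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{Robustness of Stable Matchings with a Fixed Number of Attributes: An Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one side of a matching market ranks the other by weighted sums of a fixed number of attributes. How far can the weights move before a stable matching breaks? Ronen, Ravi and Kraus used linear and second-order cone programming to show that, in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, a proposed robustness radius can be verified and the maximum radius computed in polynomial time.

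We prove this theorem without any optimization algorithm. A single list of orthogonal projections serves all three norms, and two averages of its points settle every boundary case. For rational data and $n$ agents per side, both problems are solved exactly in $O(n^2)$ arithmetic operations. Under the same assumptions, a greedy rule finds a most robust stable matching in $O(n^3)$ operations, replacing a search that is not polynomial in the worst case.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A matching is stable if no two agents would rather have each other than their assigned partners~\cite{GS}. This guarantee refers to the preferences held when the matching is made. A college that later gives a little more weight to test scores, and a little less to grades, may come to want an applicant whom it turned down.

Ronen, Ravi and Kraus~\cite{RRK} measure how much reweighting a matching can tolerate. Their main theorem, stated in two parts (Theorems~3.2 and~4.2 of~\cite{RRK}), says that this tolerance can be verified and computed in polynomial time when the number of attributes is fixed. Their proof sets up six families of convex programs, one for each task and norm, and hands them to interior-point methods. Its substance therefore lies in the complexity theory of linear and second-order cone programming. We show that two short lemmas can take the place of both the programs and that theory.

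\smallskip\noindent
\textbf{Model overview.}
There are $n$ agents on each side. Agents in $A$ have fixed, strict, complete preferences and $m$ attributes. Agents in $B$ weight these attributes by \emph{salience vectors}. A perturbation alters at most $k$ weights of one agent and renormalizes. A matching is $(k,r,p)$-robust if it survives all perturbations of $\ell_p$ size at most $r$.

\subsection{Summary of Contributions}

As in~\cite{RRK}, we take $m$ and $k\le m$ to be constants and $p\in\{1,2,\infty\}$. Numerical inputs are rational. All the algorithms below are exact and have polynomial bit complexity.

\smallskip\noindent
\underline{\textsf{1. One list of test points for three norms.}}
For each pairwise comparison and each choice of weights to alter, we write down a constant number of rational points. The list depends neither on $p$, nor on $r$, nor on the tie-breaking rule. It determines how large a perturbation is needed to reverse the comparison (Lemmas~\ref{lem:test} and~\ref{lem:avg}).

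\smallskip\noindent
\underline{\textsf{2. An elementary proof of the main theorem.}}
It follows that robustness can be verified, and the maximum radius computed, in $O(n^2)$ arithmetic operations (Theorems~\ref{thm:verify} and~\ref{thm:radius}). Tied scores, zero weights and the case where $r$ equals the maximum radius are included. Apart from linear algebra, we use only Minkowski's theorem that a compact convex subset of $\mathbb R^m$ is the convex hull of its extreme points.

\smallskip\noindent
\underline{\textsf{3. A most robust stable matching.}}
To maximize the radius over all stable matchings,~\cite{RRK} combines the rotation poset, a polyhedral relaxation and an anytime search that is not polynomial in the worst case. We find an optimum in $O(n^3)$ operations by a greedy rule that uses none of these (Theorem~\ref{thm:best}). The proof of the main theorem does not depend on this addition.

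\subsection{Related Work}

\noindent
\textbf{The salience model.}
The model and the reduction to one pair and one support set at a time come from~\cite{RRK}. We reprove that reduction and replace what follows it. We know of no other proof of their theorem. Their results on costs and on the robustness region are not treated here.

\smallskip\noindent
\textbf{Nearest points.}
It is classical that the Euclidean nearest point of a polytope is a projection onto the affine hull of a face; see Wolfe~\cite{Wolfe}, and Rutkowski~\cite{Rut} for explicit formulas. It is also classical that a piecewise linear function on a polytope is minimized at a vertex of one of its pieces. Lemma~\ref{lem:test} merges these two observations. Ho, Petrik and Wiesemann~\cite{HPW} give fast algorithms for related $\ell_1$ problems on the simplex. Exact conic feasibility in fixed dimension is available from much heavier results, such as that of Porkolab and Khachiyan~\cite{PK}.

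\smallskip\noindent
\textbf{Ordinal robustness and greedy methods.}
Irving~\cite{Irving} finds matchings that are stable under every resolution of ties, and Chen, Skowron and Sorge~\cite{CSS} find matchings that survive a bounded number of swaps. Gangam, Mai, Raju and Vazirani~\cite{GMRV} show that deferred acceptance extends to several instances that differ on one side only. Our greedy rule combines two existing ideas. One is Garg's view of deferred acceptance as advancing an agent whose current position is forbidden~\cite{Garg}. The other is to remove a bottleneck repeatedly and keep the best state seen, as in Matula and Beck~\cite{MB} and, in general form, Eppstein~\cite{Epp}.

\smallskip\noindent
\textbf{Roadmap.}
Section~\ref{sec:model} fixes the definitions. Sections~\ref{sec:verify} and~\ref{sec:radius} prove the two parts of the main theorem, and Section~\ref{sec:best} gives the greedy rule. Appendix~\ref{app:example} works through an example.

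\section{Model and Notation}\label{sec:model}

\noindent
\textbf{Agents and preferences.}
Let $A$ and $B$ be disjoint sets of size $n$, and let
$\Lambda=\{x\in\mathbb R^m_{\ge0}:\sum_i x_i=1\}$.
Each $a\in A$ has a strict total order $\succ_a$ on $B$ and an attribute vector $u(a)\in\mathbb R^m_{\ge0}$. Each $b\in B$ has a salience vector $s(b)\in\Lambda$. Its order $\succ_b$ sorts $A$ by decreasing score $s(b)\cdot u(a)$, with a fixed strict order breaking ties. The symbol $\succeq$ means ``preferred or identical''.

\smallskip\noindent
\textbf{Active pairs and stability.}
For a map $f:A\to B$, call an ordered pair $(a,c)$ of distinct agents of $A$ \emph{active} if $f(a)\succeq_c f(c)$. We think of $c$ as a challenger for the place held by $a$. A \emph{matching} is a bijection $\mu:A\to B$. It is \emph{stable} if no active pair $(a,c)$ has $c\succ_{\mu(a)}a$. This is the usual requirement that there be no blocking pair.

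\smallskip\noindent
\textbf{Perturbations and robustness.}
For $Q\subseteq[m]$, a vector $x\in\Lambda$ is \emph{$Q$-admissible} for $b$ if there is a $\lambda>0$ with $x_i=\lambda s_i(b)$ for all $i\notin Q$. Fix $1\le k\le m$; throughout, $Q$ ranges over sets of size at most $k$. A stable matching $\mu$ is \emph{$(k,r,p)$-robust} if it stays stable whenever one vector $s(b)$ is replaced by an $x$ that is $Q$-admissible for some $Q$ and has $\|x-s(b)\|_p\le r$. Its \emph{maximum radius} is
\[
r^*(\mu)=\sup\{r\ge0:\ \mu\text{ is $(k,r,p)$-robust}\}\in[0,\infty].
\]

\noindent
\textbf{Conventions.}
The inputs $u(a)$, $s(b)$ and $r$ are rational, while perturbations may be real. Arithmetic operations include comparisons. Euclidean distances are represented exactly by their squares. An empty minimum or infimum is $\infty$. For a nonempty finite set $V$ of vectors, $\avg V$ denotes its average.

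\section{Verifying a Given Matching}\label{sec:verify}

We first study a single comparison. Fix $b\in B$, distinct $a,c\in A$ and a support $Q$, and put $s=s(b)$ and $d=u(a)-u(c)$. Let $Z=Z(b,a,c,Q)$ be the set of $Q$-admissible vectors under which $b$ prefers $c$ to $a$. We want to find
\[
\rho=\rho(b,a,c,Q)=\inf_{x\in Z}\|x-s\|_p
\]
and to know whether the infimum is attained.

Let $L$ be the affine hull of $s$ and the unit vectors $e_i$, $i\in Q$. It has dimension at most $k$, and it consists of the vectors with coordinate sum $1$ that agree outside $Q$ with a real multiple $\lambda s$. Hence $Z$ is obtained from the polytope
\[
K=\{x\in L:\ x_i\ge0\text{ for all }i,\quad d\cdot x\le0\}
\]
by making some inequalities strict. We require $x_i>0$ whenever $i\notin Q$ and $s_i>0$, which says that $\lambda$ can be taken positive. We require $d\cdot x<0$ if $b$ breaks ties in favor of $a$.

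\begin{definition}[Test points]
Consider the affine functions
\begin{equation}\label{eq:list}
x_i,\qquad d\cdot x,\qquad x_i-s_i,\qquad (x_i-s_i)\pm(x_j-s_j)\qquad(i,j\in[m]).
\end{equation}
A \emph{flat} is a nonempty subset of $L$ defined by setting at most $k$ of them to zero. A \emph{test point} is the orthogonal projection of $s$ onto a flat. Let $W$ be the set of test points that lie in $K$.
\end{definition}

Although the projections are Euclidean, they capture the nearest points in all three norms.

\begin{lemma}[Test points suffice]\label{lem:test}
Let $g$ be the zero function, or $g(x)=\|x-s\|_p$ with $p\in\{1,2,\infty\}$. The set $M$ of minimizers of $g$ on $K$ satisfies $M=\conv(M\cap W)$.
\end{lemma}

\begin{proof}
Since $M$ is compact and convex, it suffices to show that each extreme point $x$ of $M$ is a test point. Let $F\subseteq L$ be defined by setting to zero all the functions~\eqref{eq:list} that vanish at $x$. As $\dim L\le k$, at most $k$ of these equations are needed, so $F$ is a flat. On a small ball $U$ in $F$ centered at $x$, each function~\eqref{eq:list} has constant sign ($+$, $0$ or $-$). In particular $U\subseteq K$, so $x$ minimizes $g$ on $U$.

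If $g$ is the Euclidean distance, then by convexity $x$ minimizes it on all of $F$. Thus $x$ is the projection of $s$ onto $F$.

Otherwise $g$ is affine on $U$, because the signs of the numbers $y_i-s_i$ and the order of their absolute values are the same for all $y\in U$. An affine function that is minimized at the center of a ball is constant on it, so $U\subseteq M$. Since $x$ is extreme, $F=\{x\}$, and again $x$ is the projection of $s$ onto $F$.
\end{proof}

Averaging takes care of the strict inequalities. Let $W^*$ be the set of points of $W$ nearest to $s$ in the $\ell_p$ norm.

\begin{lemma}[Two averages]\label{lem:avg}
The set $Z$ is nonempty if and only if $W\ne\emptyset$ and $\avg W\in Z$. In that case
\[
\rho=\min_{w\in W}\|w-s\|_p,
\]
and $\rho$ is attained in $Z$ if and only if $\avg W^*\in Z$.
\end{lemma}

\begin{proof}
We may assume $K\neq\emptyset$. By Lemma~\ref{lem:test}, $K=\conv W$, and the points of $K$ nearest to $s$ form the set $\conv W^*$. If $z\in Z$, then $(1-t)x+tz\in Z$ for all $x\in K$ and $0<t\le1$. So a nonempty $Z$ is dense in $K$, which gives the formula for $\rho$.

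It remains to see, for $V=W$ and $V=W^*$, that $\conv V$ meets $Z$ only if $\avg V\in Z$. Each inequality defining $K$ holds throughout $V$. If it is strict at some point of $\conv V$, then it is strict at some point of $V$, and hence at $\avg V$.
\end{proof}

The first part of the main theorem now follows.

\begin{theorem}[Verification]\label{thm:verify}
Fix $m$, $k\le m$ and $p\in\{1,2,\infty\}$. Given rational data, a stable matching $\mu$ and a rational $r\ge0$, one can decide whether $\mu$ is $(k,r,p)$-robust in polynomial time, using $O(n^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Perturbations do not change which pairs are active. Hence $\mu$ fails to be robust exactly when, for some active pair $(a,c)$ and some $Q$, the set $Z(\mu(a),a,c,Q)$ has a point within distance $r$ of $s(\mu(a))$. This means that $\rho<r$, or that $\rho=r$ and is attained. There are $O(n^2)$ such conditions, and Lemma~\ref{lem:avg} decides each of them from its set $W$.

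For fixed $m$, a constant number of linear systems of constant size define the flats. Gaussian elimination discards the inconsistent systems and puts each remaining one in the form $Nx=h$ with independent rows. Its test point is
\[
s+N^{\top}(NN^{\top})^{-1}(h-Ns).
\]
Each condition is therefore decided by a constant number of operations on $s$, $d$ and $r$. In particular, bit lengths grow by at most a constant factor.
\end{proof}

\begin{remark}[Other treatments of ties]
We have applied the tie-breaking order exactly. In~\cite{RRK}, Definition~3.1 treats a tied score as harmless, whereas the convex programs treat it as blocking. The proofs of Theorems~\ref{thm:verify} and~\ref{thm:radius} cover these conventions too: make $d\cdot x\le0$ always strict in $Z$, or never strict, respectively.
\end{remark}

\begin{remark}[Dependence on $m$ and $k$]
There are $m^{O(k)}$ supports and flats, so the operation count is $n^2m^{O(k)}$. For large $k$, a numerical solver may well be faster in practice.
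\end{remark}

\section{Computing the Maximum Radius}\label{sec:radius}

The radius $r$ entered only in the final comparisons above, so the same computation finds $r^*(\mu)$. We set up the notation for arbitrary maps, which the next section will need.

\begin{definition}[Thresholds]
For $b\in B$ and distinct $a,c\in A$, and for $f:A\to B$, let
\[
\theta_b(a,c)=
\begin{cases}
\min_Q\rho(b,a,c,Q)&\text{if }a\succ_b c,\\
-1&\text{if }c\succ_b a,
\end{cases}
\qquad\qquad
R(f)=\min_{(a,c)\text{ active for }f}\theta_{f(a)}(a,c).
\]
\end{definition}

\begin{theorem}[Maximum radius]\label{thm:radius}
Fix $m$, $k\le m$ and $p\in\{1,2,\infty\}$. Every stable matching $\mu$ has $r^*(\mu)=R(\mu)$. For rational data, this value can be computed exactly in polynomial time, using $O(n^2)$ arithmetic operations. When finite, it is rational for $p\in\{1,\infty\}$ and the square root of a rational for $p=2$.
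\end{theorem}

\begin{proof}
Since $\mu$ is stable, it is robust for $r=0$ and no active pair has threshold $-1$. By the proof of Theorem~\ref{thm:verify}, $\mu$ is robust for every $r<R(\mu)$ and for no $r>R(\mu)$. That proof also computes each of the $O(n^2)$ values $\rho$ in $O(1)$ operations, as $\infty$ or as a distance between rational points.
\end{proof}

\section{Finding a Most Robust Matching: A Greedy Rule}\label{sec:best}

We now choose the matching as well. The next lemma lets us drop the stability constraint and maximize $R$ over all maps.

\begin{lemma}\label{lem:maps}
A map $f:A\to B$ is a stable matching if and only if $R(f)\ge0$.
\end{lemma}

\begin{proof}
If $f(a)=f(c)$ with $a\ne c$, then $(a,c)$ and $(c,a)$ are both active, and one of them has threshold $-1$. If $f$ is a bijection, the claim is the definition of stability.
\end{proof}

\paragraph{Algorithm.}
Start with the map $f$ that sends each agent of $A$ to its first choice, and repeat the following round.
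\begin{enumerate}
\item \textbf{Record} $f$. Stop if $R(f)=\infty$.
\item \textbf{Select} an active pair $(a,c)$ that attains $R(f)$.
\item \textbf{Advance} $f(a)$ to the next entry on the list of $a$. Stop if there is none.
\end{enumerate}
Return a recorded map with the largest value of $R$.

\begin{theorem}[Exact optimization]\label{thm:best}
Fix $m$, $k\le m$ and $p\in\{1,2,\infty\}$. For rational data, the algorithm returns a stable matching that maximizes $r^*$. It runs in polynomial time, using $O(n^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\nu$ be any stable matching; one exists in every balanced market with strict complete lists~\cite{GS}. We claim that some recorded $f$ has $R(f)\ge R(\nu)$. This is clear if the algorithm stops in Step~1. Otherwise some agent exhausts its list, so there is a first round whose selected pair $(a,c)$ has $f(a)=\nu(a)$. At the start of that round, no agent has advanced beyond its partner in $\nu$. Therefore
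\[
\nu(a)=f(a)\succeq_c f(c)\succeq_c\nu(c).
\]
So $(a,c)$ is also active for $\nu$, and $R(\nu)\le\theta_{f(a)}(a,c)=R(f)$, as claimed. Since $R(\nu)\ge0$, the returned map is a stable matching by Lemma~\ref{lem:maps}. It maximizes $r^*$ by Theorem~\ref{thm:radius}.

The $O(n^3)$ thresholds can be tabulated with $O(1)$ operations each, and there are at most $n^2$ rounds. For each $a$, store an active pair $(a,c)$ of least threshold. When an agent $z$ advances, its own entry is recomputed in $O(n)$ steps. Any other $a$ loses no active pair $(a,c)$ and gains at most the pair $(a,z)$. A round thus takes $O(n)$ steps.
\end{proof}

\section{Summary and Conclusions}

With a fixed number of attributes, robustness in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms can be read off a constant number of orthogonal projections per pair of agents. This proves the theorem of Ronen, Ravi and Kraus without convex programming. The resulting thresholds also drive a greedy search that ends at a most robust stable matching. Our bounds are exponential in $k$, and we do not settle the complexity when both $m$ and $k$ are part of the input.

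\begin{thebibliography}{99}

\bibitem{CSS} J.~Chen, P.~Skowron and M.~Sorge. Matchings under preferences: Strength of stability and tradeoffs. \emph{ACM Transactions on Economics and Computation}, 9(4), 2021.

\bibitem{Epp} D.~Eppstein. Decremental greedy polygons and polyhedra without sharp angles. arXiv:2507.04538, 2025.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GMRV} R.~R. Gangam, T.~Mai, N.~Raju and V.~V. Vazirani. Robust stable matchings: Dealing with changes in preferences. arXiv:2601.07959, 2026.

\bibitem{Garg} V.~K. Garg. Applying predicate detection to the constrained optimization problems. arXiv:1812.10431, 2018.

\bibitem{HPW} C.~P. Ho, M.~Petrik and W.~Wiesemann. Partial policy iteration for $L_1$-robust Markov decision processes. \emph{Journal of Machine Learning Research}, 22, 2021.

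\bibitem{Irving} R.~W. Irving. Stable marriage and indifference. \emph{Discrete Applied Mathematics}, 48(3):261--272, 1994.

\bibitem{MB} D.~W. Matula and L.~L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. \emph{Journal of the ACM}, 30(3):417--427, 1983.

\bibitem{PK} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. DIMACS Technical Report 96-18, 1996.

\bibitem{RRK} A.~Ronen, S.~S. Ravi and S.~Kraus. Robustness of stable matchings when attributes and salience determine preferences. arXiv:2602.04115, 2026.

\bibitem{Rut} K.~E. Rutkowski. Closed-form expressions for projectors onto polyhedral sets in Hilbert spaces. arXiv:1607.00102, 2016.

\bibitem{Wolfe} P.~Wolfe. Finding the nearest point in a polytope. \emph{Mathematical Programming}, 11:128--149, 1976.

\end{thebibliography}

\appendix

\section{Illustrative Example: Two Colleges}\label{app:example}

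Take the market of~\cite[Appendix~A]{RRK}, with $m=k=2$. Both students prefer college $b_1$, and $\mu(a_i)=b_i$, so the only active pair is $(a_1,a_2)$. For this pair $s=(0.7,0.3)$ and $d=(0.4,-0.4)$. It suffices to consider $Q=\{1,2\}$, which admits every vector in $\Lambda$.

The space $L$ is the line $x_1+x_2=1$, and the test points are $s$, $(1,0)$, $(0,1)$ and $(\tfrac12,\tfrac12)$. The last two lie in $K$ and form $W$. Their average $(\tfrac14,\tfrac34)$ lies in $Z$, and $W^*=\{(\tfrac12,\tfrac12)\}$ in every norm. Hence $r^*(\mu)$ equals $2/5$, $\sqrt2/5$ and $1/5$ for $p=1$, $2$ and $\infty$, respectively. The matching is robust at $r=r^*(\mu)$ itself exactly when $b_1$ breaks ties in favor of $a_1$.

\end{document}
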